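# The Highest Possible Breakdown Point for General Groups of Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** The highest breakdown point of equivariant estimators is determined for general matrix groups. It is governed by a single number $\kappa$, the largest number of translates of a bounded parameter set which always have a common point. In every semialgebraic problem with an $s$-dimensional parameter, the highest possible breakdown point at a diffuse distribution equals $\kappa/(\kappa+1)$ and is one of $\frac12,\frac23,\ldots,\frac{s}{s+1},1$. All these values occur. For finite $\kappa$, one functional attains the bound at all diffuse distributions, even for a Vapnik–Chervonenkis metric, and no asymptotic efficiency has to be given up. An exact finite sample formula is also derived. The value is $2/3$ for independent component analysis and $p/(p+1)$ for a hyperplane in $\mathbb R^p$. In multivariate regression with several solutions, the highest breakdown point is smaller for an unknown design than for a planned one.

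## 1 Introduction

The breakdown point of an estimator can only be judged against the best value available in the problem. Davies and Gather (2005) derived a general upper bound from equivariance under a group. Müller (2013) gave this bound a simple finite sample form and compared it with the lower bound obtained from the $d$-fullness of Vandev (1993). The two bounds agree for least trimmed squares regression.

However, they do not determine the highest breakdown point in general. The lower bound refers to the definition of breakdown by compact sets, which goes back to Hampel (1971). The upper bound needs a pseudometric and a transformation whose powers move all parameters uniformly far away. It says nothing if there is no such transformation, and its attainability has to be studied model by model. In the familiar examples, the answer at a continuous distribution is either $1/2$ or $1$.

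Here the general answer is given, for both definitions of breakdown. Let $\kappa$ be the largest number for which there is a bounded set of parameters such that any $\kappa$ of its translates intersect. The main result, Theorem 5, states that

$$
\text{highest possible breakdown point}=\frac{\kappa}{\kappa+1}\in\Big\{\frac12,\frac23,\ldots,\frac{s}{s+1},1\Big\}
$$

in every semialgebraic problem with an $s$-dimensional parameter and at every diffuse distribution. With breakdown defined by compact sets, the value $1$ occurs only if some compact set of parameters is invariant. In all other cases, equivariance forces a nontrivial bound.

Section 2 contains the definitions. Section 3 gives the upper bound and the restriction on $\kappa$. Section 4 gives the lower bound and an exact finite sample formula. The population version is treated in Section 5. Examples follow in Sections 6 and 7.

The closest earlier result is that of Davies and Gather (2006). They obtained the upper bound $(k-1)/k$ from a finite subgroup of order $k$, for a different concept in which a functional breaks down when it cannot be defined. Values above $1/2$ are also known for restricted contamination, see the rejoinder of Davies and Gather (2005), and for procedures which return a list, see Charikar et al. (2017) and Karmalkar et al. (2019). Here the contamination is arbitrary, and lists are one special parameter space. The counting arguments in Sections 3 and 4 are those behind the generalized Singleton bound of coding theory, see Brakensiek et al. (2023), and the bound of Johnson (1962). Further sources are named where they are used.

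## 2 Definitions of Breakdown Points

Let $\mathscr G$ be a non-compact closed subgroup of a real general linear group, with unit element $\iota$. It acts continuously on the sample space $\mathscr Z$, a subset of a Euclidean space, and it acts on the parameter space $\Theta$. We write $g\mathbf z$ and $g\theta$. Samples, sets and distributions are transformed accordingly. The stabilizer of a tuple of observations is the group of all $g$ which fix each of them.

Fix nonempty sets $\Theta_1\subset\Theta_2\subset\ldots\subset\Theta$, and call a set *bounded* if it lies in some $\Theta_c$. We assume that

$$
CK:=\{g\theta;\ g\in C,\ \theta\in K\}\ \text{ is bounded for compact } C\subset\mathscr G \text{ and bounded } K. \tag{1}
$$

Definition 1 of Müller (2013) corresponds to compact sets $\Theta_c$ which exhaust the interior of $\Theta$. Then (1) holds whenever $\mathscr G$ acts continuously on this interior. Her Definition 2 corresponds to the balls of a pseudometric.

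For $\mathbf Z=(\mathbf z_1,\ldots,\mathbf z_N)$, let $\mathscr Z_M(\mathbf Z)$ be the set of samples which differ from $\mathbf Z$ in at most $M$ places. The subsample with index set $H$ is denoted by $\mathbf Z_H$.

**Definition 1.** An estimator $\hat\theta$ assigns a nonempty subset of $\Theta$ to each sample. It is equivariant if $\hat\theta(g\mathbf Z)=g\hat\theta(\mathbf Z)$ for all $g$ and $\mathbf Z$. Its breakdown point is

$$
\varepsilon^*(\hat\theta,\mathbf Z):=\frac1N\min\Big\{M;\ \bigcup_{\mathbf W\in\mathscr Z_M(\mathbf Z)}\hat\theta(\mathbf W)\text{ is not bounded}\Big\},
$$

where $\min\emptyset:=N$. The maximum over all equivariant estimators is denoted by $\varepsilon^*_{\max}(\mathbf Z)$.

Sets are allowed as values, as for any estimator defined by $\arg\min$, because a symmetric sample may admit no equivariant single value. The worst element of the set counts. On the samples with trivial stabilizer, one obtains an equivariant point estimator by selecting a value at one sample of each orbit and transforming it along the orbit.

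**Definition 2.** The problem is semialgebraic if $\mathscr G$, $\mathscr Z$, $\Theta$, each $\Theta_c$ and the graphs of the two actions are semialgebraic sets, that is, finite Boolean combinations of sets given by polynomial inequalities.

This covers the regression, location and scatter problems of Müller (2013) and all examples below. For standard facts on semialgebraic sets, see van den Dries (1998).

## 3 A General Upper Bound

**Definition 3.** The intersection number $\kappa(\mathscr H)$ of a subgroup $\mathscr H\subset\mathscr G$ is the supremum of all $k$ for which there is a bounded set $K$ with

$$
g_1K\cap\ldots\cap g_kK\neq\emptyset\quad\text{for all } g_1,\ldots,g_k\in\mathscr H. \tag{2}
$$

Set $\kappa:=\kappa(\mathscr G)$.

Clearly $1\le\kappa\le\kappa(\mathscr H)$, and (2) remains true when $K$ is enlarged.

**Theorem 1.** *Let $\mathscr H$ be a subgroup which fixes $L$ of the observations of $\mathbf Z$, and let $k=\kappa(\mathscr H)<\infty$. Then*

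$$
\varepsilon^*_{\max}(\mathbf Z)\le\frac1N\Big\lceil\frac{k}{k+1}(N-L)\Big\rceil .
$$

*Proof.* Set $h=\lfloor (N-L)/(k+1)\rfloor$ and $M=N-L-h$, so that the asserted bound is $M/N$. Assume that the values of an equivariant $\hat\theta$ on $\mathscr Z_M(\mathbf Z)$ lie in a bounded set $K$. There are $g_0,\ldots,g_k\in\mathscr H$ with $\bigcap_i g_iK=\emptyset$.

Keep the $L$ fixed observations, and divide the other indices into $k+1$ blocks of size at least $h$. Set $\mathbf w_n=g_i\mathbf z_n$ on block $i$. Then $g_i^{-1}\mathbf W\in\mathscr Z_M(\mathbf Z)$, so that $\hat\theta(\mathbf W)\subset g_iK$ for every $i$. This is a contradiction. □

If the powers of $g$ move all parameters uniformly far away in a pseudometric, then they move every ball off itself. The group generated by $g$ then has intersection number $1$, and Theorem 1 becomes Theorem 1 of Müller (2013).

If the pseudometric is invariant, only $\kappa=1$ and $\kappa=\infty$ are possible. Indeed, if $K$ meets all its translates, their union is bounded and invariant. For other actions, a compact set may meet all its translates although no orbit is bounded. In geometry this underlies the phenomenon of Calabi and Markus (1962). The next theorem shows how far it can go.

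**Theorem 2.** *In a semialgebraic problem with $s=\dim\Theta$, either $\kappa\le s$ or $\kappa=\infty$. If moreover the $\Theta_c$ are compact and the action on $\Theta$ is continuous, then $\kappa=\infty$ holds if and only if there is a nonempty compact bounded set which is invariant under $\mathscr G$.*

We use the following case of the $(p,q)$-theorem of Matoušek (2004). Let $\mathscr F$ be a system of sets and $k\ge2$. Assume that the maximum number of nonempty cells in the Venn diagram of $n$ members of $\mathscr F$ is $o(n^k)$. Then there is a number $t$ such that every finite subsystem in which any $k$ members intersect can be pierced by $t$ points. This means that each of its members contains one of these points.

*Proof.* Let $\kappa\ge s+1$, and choose $c$ such that any $s+1$ translates of $\Theta_c$ intersect. The set $\Theta$ is a finite union of cells, each a semialgebraic bijective image of a cube of dimension at most $s$. By quantifier elimination, membership in $g\Theta_c$ is decided on each cube by the signs of polynomials whose number and degree are bounded independently of $g$. A system of $O(n)$ polynomials of bounded degree in at most $s$ variables has $O(n^s)$ sign patterns (Matoušek 2002, Theorem 6.2.1). Hence the Venn diagram of $n$ translates has $O(n^s)$ cells.

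Call a set $t$-pierceable if every finite family of its translates can be pierced by $t$ points. The quoted theorem with $k=s+1$ shows that $\Theta_c$ is $t$-pierceable for some $t$. For $s=0$ this is trivial, since $\Theta$ is finite.

We reduce $t$ to $1$ by a variant of the argument of Brown (1971). Let $t$ be minimal such that a bounded $t$-pierceable set $K$ exists, and assume $t\ge2$. Then there is a finite set $E\subset\mathscr G$ with $\bigcap_{e\in E}eK=\emptyset$. The set $EK$ is bounded by (1). Given a finite $G\subset\mathscr G$, pierce the sets $geK$ with $g\in G$, $e\in E$ by $\theta_1,\ldots,\theta_t$. For each $g\in G$, some $geK$ does not contain $\theta_t$. Therefore $gEK$ contains one of $\theta_1,\ldots,\theta_{t-1}$. So $EK$ is $(t-1)$-pierceable, a contradiction.

Thus $t=1$. The translates of some $\Theta_{c'}$ have the finite intersection property, and $\kappa=\infty$. If these translates are compact, then $\bigcap_{g}g\Theta_{c'}$ is nonempty, compact and invariant. Conversely, a nonempty bounded invariant set satisfies (2) for all $k$. □

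For breakdown defined by compact sets, there are thus only two cases. Either a constant compact set is an equivariant estimator, or every equivariant estimator has a breakdown point of at most $\frac1N\lceil\frac{s}{s+1}N\rceil$ at every sample.

## 4 A General Lower Bound

**Definition 4.** $\mathscr N(\mathbf Z)$ is the largest size of a subsample of $\mathbf Z$ whose stabilizer is not compact.

For the translation group of linear regression, this is the nonidentifiability parameter $\mathscr N_\beta(\mathbf X)$ of Müller (2013).

The estimators below first locate the data in the group and then pass to $\Theta$. Choose a representative of each orbit of tuples of observations, and let $\sigma(\mathbf u)$ be the representative belonging to $\mathbf u$. In a semialgebraic problem we take $\sigma$ semialgebraic for each length of tuples. This is possible by definable choice (van den Dries 1998, Chapter 6, Section 1). Set

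$$
F(\mathbf u):=\{f\in\mathscr G;\ f\sigma(\mathbf u)=\mathbf u\}.
$$

This set is a coset of the stabilizer of $\mathbf u$, and $F(g\mathbf u)=gF(\mathbf u)$.

With the operator norm, define

$$
\delta(g,f):=\log\max\{\|g^{-1}f\|,\|f^{-1}g\|\},\qquad U(g,R):=\{f\in\mathscr G;\ \delta(g,f)\le R\}.
$$

Then $\delta$ is a left invariant pseudometric with compact balls. Only these properties are used in this section.

Fix a finite $k\le\kappa$ and a bounded $K$ which satisfies (2) for $\mathscr G$. For a set $\mathscr B$ of pairs $(g,R)\in\mathscr G\times[0,\infty)$, put

$$
\tau(\mathscr B):=\bigcap_{(g,R)\in\mathscr B}U(g,2R+1)\,K,\qquad \tau(\emptyset):=\Theta. \tag{3}
$$

Replacing each $(g,R)$ by $(fg,R)$ turns $\tau(\mathscr B)$ into $f\tau(\mathscr B)$.

**Lemma 1.** *If no $k+1$ of the balls $U(g,R)$ with $(g,R)\in\mathscr B$ are pairwise disjoint, then $\tau(\mathscr B)\ne\emptyset$.*

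*Proof.* Select pairs successively, as in Vitali's covering lemma. In step $i$, consider the pairs whose balls are disjoint from the balls already selected. Take one, $(g_i,R_i)$, whose radius exceeds the infimum of their radii by at most $1$. The selection stops after at most $k$ steps, so there is $\theta\in\bigcap_i g_iK$.

Any $(g,R)\in\mathscr B$ has a ball which meets a selected ball. For the first such ball we have $R_i\le R+1$, and hence $\delta(g,g_i)\le 2R+1$. Therefore $\theta\in U(g,2R+1)K$. □

**Theorem 3.** *Let $1\le j\le k\le\kappa$ with $k$ finite. There is an equivariant and permutation invariant estimator such that, for all $\mathbf Z\in\mathscr Z^N$,*

$$
\varepsilon^*(\hat\theta,\mathbf Z)\ge\frac1N\Big\lceil N-\frac{(j+1)N}{2(k+1)}-\frac{k\,\mathscr N(\mathbf Z)}{2j}\Big\rceil .
$$

*For $j=1$ the bound is $\frac1N\big\lceil\frac{k}{k+1}N-\frac k2\mathscr N(\mathbf Z)\big\rceil$.*

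*Proof.* Call an index set $H$ admissible for $\mathbf W$ if

$$
|H|>\frac{(j+1)N}{2(k+1)}+\frac{k\,\mathscr N(\mathbf W_H)}{2j}. \tag{4}
$$

Let $\mathscr B(\mathbf W)$ consist of all $(g,R)$ for which some admissible $H$ has the following property: $F(\mathbf u)\subset U(g,R)$ for every subsample $\mathbf u$ of $\mathbf W_H$, in any order, whose stabilizer is compact. Set $\hat\theta(\mathbf W):=\tau(\mathscr B(\mathbf W))$. This is equivariant and permutation invariant.

To see that $\hat\theta(\mathbf W)$ is nonempty, assume that $k+1$ of the balls are pairwise disjoint. Let $H_0,\ldots,H_k$ be the corresponding index sets and $\nu_i=\mathscr N(\mathbf W_{H_i})$. For $i\ne l$, the stabilizer of $\mathbf u=\mathbf W_{H_i\cap H_l}$ is not compact, since otherwise $F(\mathbf u)$ would lie in both balls. Hence $|H_i\cap H_l|\le(\nu_i+\nu_l)/2$.

Let $c_n$ be the number of sets $H_i$ containing $n$. For all integers $c$ we have

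$$
\binom c2-jc+\binom{j+1}2=\tfrac12(c-j)(c-j-1)\ge0. \tag{5}
$$

It follows that

$$
\frac k2\sum_i\nu_i\ \ge\ \sum_{i<l}|H_i\cap H_l|=\sum_n\binom{c_n}2\ \ge\ j\sum_i|H_i|-\binom{j+1}2N .
$$

This contradicts (4), so Lemma 1 applies.

Given $\mathbf Z$, choose $R$ such that $U(\iota,R)$ contains the finitely many compact sets $F(\mathbf u)$ coming from its ordered subsamples. Let $M$ be smaller than the number inside the ceiling brackets, and let $\mathbf W\in\mathscr Z_M(\mathbf Z)$. The set $H$ of unchanged indices is admissible because $\mathscr N(\mathbf W_H)\le\mathscr N(\mathbf Z)$. Hence $\hat\theta(\mathbf W)\subset U(\iota,2R+1)K$, which is bounded by (1). □

At a given sample, the remaining gap between Theorems 1 and 3 can be closed. For this we count how often $\kappa+1$ transformed copies of the sample can coincide.

**Definition 5.** Let $\kappa<\infty$. For $\mathbf g=(g_0,\ldots,g_\kappa)\in\mathscr G^{\kappa+1}$ set

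$$
\operatorname{co}(\mathbf g):=\sum_{n=1}^N\Big(\max_{\mathbf w\in\mathscr Z}|\{i;\ g_i\mathbf z_n=\mathbf w\}|-1\Big),
$$

$$
\Delta^*(\mathbf Z):=\min_{K\text{ bounded}}\ \max\Big\{\operatorname{co}(\mathbf g);\ \bigcap_{i=0}^{\kappa}g_iK=\emptyset\Big\}.
$$

The maximum is taken over a nonempty set, and it does not increase when $K$ is enlarged.

**Theorem 4.** *If $\kappa<\infty$ and $N\ge(\kappa+1)\binom{\kappa+2}2\mathscr N(\mathbf Z)$, then*

$$
\varepsilon^*_{\max}(\mathbf Z)=\frac1N\Big\lceil\frac{\kappa N-\Delta^*(\mathbf Z)}{\kappa+1}\Big\rceil .
$$

*Proof.* Write $\nu=\mathscr N(\mathbf Z)$, $\Delta^*=\Delta^*(\mathbf Z)$ and $h=\lfloor(N+\Delta^*)/(\kappa+1)\rfloor$. The asserted value is $(N-h)/N$, and the assumption gives $h\ge\kappa\nu$. Let $K_0$ satisfy (2) with $k=\kappa$ and attain the minimum in Definition 5. Let $C$ be the union of $\{\iota\}$ and all compact stabilizers of subsamples of $\mathbf Z$. Then $C$ is compact, and

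$$
f\mathbf z_n=g\mathbf z_n\ \text{ for more than $\nu$ indices}\quad\Longrightarrow\quad fK_0\subset gCK_0. \tag{6}
$$

*Upper bound.* Assume that the values of an equivariant $\hat\theta$ on $\mathscr Z_{N-h}(\mathbf Z)$ lie in a bounded set $K$. We may assume $K\supset CK_0$. Choose $\mathbf g$ with $\bigcap_i g_iK=\emptyset$ and $\operatorname{co}(\mathbf g)\ge\Delta^*$. For $i\ne l$, the samples $g_i\mathbf Z$ and $g_l\mathbf Z$ agree in at most $\nu$ places. Otherwise, by (6), a common point of the $\kappa$ sets $g_{i'}K_0$ with $i'\ne l$ would also lie in $g_lK$.

Let $A$ be the set of indices $n$ at which at least two of $g_0\mathbf z_n,\ldots,g_\kappa\mathbf z_n$ coincide. For $n\in A$, let $\mathbf w_n$ be a most frequent value among them. The numbers $a_i=|\{n\in A;\ g_i\mathbf z_n=\mathbf w_n\}|$ satisfy $a_i\le\kappa\nu\le h$ and $\sum_i a_i=\operatorname{co}(\mathbf g)+|A|$. Hence

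$$
\sum_i(h-a_i)\le N+\Delta^*-\operatorname{co}(\mathbf g)-|A|\le N-|A|.
$$

So the remaining $\mathbf w_n$ can be chosen such that $\mathbf W$ agrees with each $g_i\mathbf Z$ in at least $h$ places. Then $\hat\theta(\mathbf W)\subset\bigcap_i g_iK=\emptyset$, a contradiction.

*Lower bound.* For a sample $\mathbf W$ set $H_g=\{n;\ g\mathbf z_n=\mathbf w_n\}$ and

$$
\hat\theta(\mathbf W):=\bigcap_{g:\ |H_g|>h}gCK_0 ,
$$

with value $\Theta$ if there is no such $g$. This is equivariant, and on $\mathscr Z_{N-h-1}(\mathbf Z)$ it is contained in $CK_0$. It remains to show that the intersection is nonempty.

Take a maximal family $g_0,g_1,\ldots$ with $|H_{g_i}|>h$ and $|H_{g_i}\cap H_{g_l}|\le\nu$ for $i\neq l$. It has at most $\kappa+1$ members, because $\kappa+2$ such sets would cover at least

$$
(\kappa+2)(h+1)-\binom{\kappa+2}2\nu>N+\frac N{\kappa+1}-\binom{\kappa+2}2\nu\ge N
$$

indices. If it has exactly $\kappa+1$ members, then $\operatorname{co}(\mathbf g)\ge(\kappa+1)(h+1)-N>\Delta^*$. So in all cases the choice of $K_0$ provides a point $\theta\in\bigcap_i g_iK_0$. By maximality and (6), we have $\theta\in gCK_0$ whenever $|H_g|>h$. □

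For $\kappa=1$ the value is $\frac1N\lfloor(N-\Delta^*(\mathbf Z)+1)/2\rfloor$, which has the form of the bound in Müller (2013). The estimator in Theorem 4 is adapted to $\mathbf Z$, whereas the estimator in Theorem 3 serves all samples at once. Section 7 shows that this difference cannot be removed.

## 5 The Population Breakdown Point

In this section the problem is semialgebraic and $d:=\dim\mathscr G$. A functional $T$ assigns a nonempty subset of $\Theta$ to each distribution on $\mathscr Z$. It is equivariant if $T(gP)=gT(P)$. Its breakdown point $\varepsilon^*(T,P)$ is the supremum of all $\varepsilon\in[0,1]$ such that its values on the $\varepsilon$-neighbourhood of $P$ lie in a bounded set.

We consider gross error neighbourhoods, total variation neighbourhoods, and neighbourhoods with respect to

$$
\rho_{\mathscr C}(P,Q):=\sup_{C\in\mathscr C}|P(C)-Q(C)|
$$

for a Vapnik–Chervonenkis (VC) class $\mathscr C$. Each of these neighbourhoods is contained in the next one. Metrics of the last kind are those advocated in the rejoinder of Davies and Gather (2005).

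**Definition 6.** $P$ is diffuse if $P\{\mathbf z;\ g\mathbf z=\mathbf z\}=0$ for all $g\ne\iota$.

For groups of affine maps, every distribution with a Lebesgue density is diffuse.

**Lemma 2.** *If $P$ is diffuse, then $P^d$-almost every $\mathbf u\in\mathscr Z^d$ has a finite stabilizer.*

*Proof.* Assume that the stabilizer of the first $i$ observations has positive dimension, and choose $g\ne\iota$ in its identity component. Almost surely $g$ does not fix the next observation. The new stabilizer is then a closed subgroup which does not contain this component, so its dimension is smaller. After $d$ steps the dimension is zero, and a semialgebraic set of dimension zero is finite. □

Thus $\mathscr N(\mathbf Z)<d$ almost surely for a sample from $P$. For finite $\kappa$, Theorems 1 and 3 give $\varepsilon^*_{\max}(\mathbf Z)=\kappa/(\kappa+1)+O(1/N)$.

For the population version, define

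$$
A(g,R):=\{\mathbf u\in\mathscr Z^d;\ F(\mathbf u)\subset U(g,R)\}=gA(\iota,R).
$$

Disjoint balls give disjoint sets $A(g,R)$. For diffuse $P$, Lemma 2 shows that $P^d(A(\iota,R))\to1$ as $R\to\infty$.

Let $\mathscr S$ be the class of all sections of the sets $A(g,R)$, obtained by fixing $d-1$ of the coordinates. It is invariant under $\mathscr G$. It is a semialgebraic family whose parameters are $g$, $e^R$ and the fixed coordinates. Hence $\mathscr S$ and its dual are VC classes (Matoušek 2002, Section 10.3).

Apply the uniform law of large numbers of Vapnik and Chervonenkis (1971) to the dual class. It yields an integer $m$ such that every convex combination of indicators of sets in $\mathscr S$ is uniformly within $1/(8d)$ of an average of $m$ such indicators.

The next lemma turns a separation of $d$-tuples into a separation of single observations, by a set whose complexity does not depend on the accuracy. Its proof combines the minimax argument for hard-core distributions (Impagliazzo 1995) with the sampling argument of Moran and Yehudayoff (2016).

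**Lemma 3.** *Let $U(g_0,R_0)$ and $U(g_1,R_1)$ be disjoint. For $i=0,1$, let $\gamma_i\in(0,1)$ and let $P_i$ be a distribution with $P_i^d(A(g_i,R_i))\ge1-\gamma_i^d/4$. Then there is a Boolean combination $C$ of $m$ sets of $\mathscr S$ with*

$$
P_0(C)\ge1-\gamma_0\quad\text{and}\quad P_1(C)\le\gamma_1 .
$$

*Proof.* Let $\mathscr M_i$ be the set of distributions whose density with respect to $P_i$ is at most $1/\gamma_i$. These densities form a convex and weakly compact subset of $L_2(P_i)$. For $\mu_i\in\mathscr M_i$ we have $\mu_i^d(A(g_i,R_i))\ge3/4$, and therefore

$$
\mu_0^d(A(g_0,R_0))-\mu_1^d(A(g_0,R_0))\ge\tfrac12 .
$$

Replace the factors $\mu_0$ by $\mu_1$ one at a time. One of the $d$ steps lowers the probability by at least $1/(2d)$. By Fubini's theorem, some section $S\in\mathscr S$ then satisfies $\mu_0(S)-\mu_1(S)\ge1/(2d)$.

The expression $\int\varphi\,d\mu_0-\int\varphi\,d\mu_1$ is affine and continuous both in $\varphi$ and in $(\mu_0,\mu_1)$. Hence the minimax theorem of Sion (1958) provides a convex combination $\varphi$ of indicators of sets in $\mathscr S$ with $t_0-t_1\ge1/(3d)$, where

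$$
t_0:=\min_{\mu\in\mathscr M_0}\int\varphi\,d\mu,\qquad t_1:=\max_{\mu\in\mathscr M_1}\int\varphi\,d\mu .
$$

We have $P_0(\varphi<t_0)<\gamma_0$. Otherwise $P_0$ conditioned on this event would belong to $\mathscr M_0$ and give $\varphi$ a mean below $t_0$. In the same way $P_1(\varphi>t_1)<\gamma_1$.

Let $\tilde\varphi$ be an average of $m$ indicators within $1/(8d)$ of $\varphi$. Then $C=\{\tilde\varphi>(t_0+t_1)/2\}$ contains $\{\varphi\ge t_0\}$ and is disjoint from $\{\varphi\le t_1\}$. □

**Theorem 5.** *Let the problem be semialgebraic with $s=\dim\Theta$.*

*(a) If $\kappa<\infty$, then every equivariant functional is unbounded on the gross error neighbourhood of size $\kappa/(\kappa+1)$ of every distribution.*

*(b) For every finite $k\le\kappa$, there are an invariant VC class $\mathscr C$ and an equivariant functional $T$ which is bounded on $\{Q;\ \rho_{\mathscr C}(P,Q)\le\varepsilon\}$ for every diffuse $P$ and every $\varepsilon<k/(k+1)$.*

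*Consequently, for gross error and for total variation neighbourhoods, every diffuse $P$ satisfies*

$$
\sup_{T\text{ equivariant}}\varepsilon^*(T,P)=\frac{\kappa}{\kappa+1}\in\Big\{\frac12,\frac23,\ldots,\frac s{s+1},1\Big\},
$$

*where the quotient means $1$ for $\kappa=\infty$.*

*Proof.* (a) Assume that the values of $T$ on this neighbourhood of $P$ lie in a bounded set $K$. Choose $g_0,\ldots,g_\kappa$ with $\bigcap_i g_iK=\emptyset$, and set $Q=\frac1{\kappa+1}\sum_i g_iP$. Each $g_i^{-1}Q$ belongs to the neighbourhood. Hence $T(Q)\subset\bigcap_i g_iK$, a contradiction.

(b) Let $\mathscr C$ be the class of Boolean combinations of $km$ sets of $\mathscr S$. It is an invariant VC class. Let $\mathscr B(Q)$ consist of all $(g,R)$ for which there are a distribution $P'$ and $\gamma\in(0,1)$ with

$$
(P')^d(A(g,R))\ge1-\frac{\gamma^d}4\quad\text{and}\quad\rho_{\mathscr C}(P',Q)+k\gamma<\frac k{k+1}. \tag{7}
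$$

Set $T(Q):=\tau(\mathscr B(Q))$ as in (3). This is equivariant.

Assume that $k+1$ of the balls are pairwise disjoint, and let $(P_i,\gamma_i)$, $i=0,\ldots,k$, belong to them according to (7). For $i<l$, Lemma 3 gives $C_{il}$ with $P_i(C_{il})\ge1-\gamma_i$ and $P_l(C_{il})\le\gamma_l$. Let $C_{li}$ be its complement. The $k+1$ sets $C_i=\bigcap_{l\ne i}C_{il}$ are pairwise disjoint and belong to $\mathscr C$. But

$$
Q(C_i)\ge1-k\gamma_i-\rho_{\mathscr C}(P_i,Q)>\frac1{k+1}
$$

for every $i$, which is impossible. Hence $T(Q)\ne\emptyset$ by Lemma 1.

Now let $P$ be diffuse and $\varepsilon<k/(k+1)$. Choose $\gamma>0$ with $\varepsilon+k\gamma<k/(k+1)$, and then $R$ with $P^d(A(\iota,R))\ge1-\gamma^d/4$. Whenever $\rho_{\mathscr C}(P,Q)\le\varepsilon$, we have $(\iota,R)\in\mathscr B(Q)$. So $T(Q)$ lies in the bounded set $U(\iota,2R+1)K$.

The last assertion follows from (a), (b) and Theorem 2. □

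The weak metric also yields bounds on the bias which do not grow with the sample size. These bounds are compatible with any given asymptotic behaviour at a model $\{gP_0;\ g\in\mathscr G\}$.

**Theorem 6.** *Let $k\le\kappa$ be finite and $P_0$ diffuse. Let $\tilde\theta_N$ be equivariant estimators which, under $P_0$, lie in a fixed bounded set $K'$ with probability tending to one. Then there are equivariant estimators $\hat\theta_N$ with the following properties.*

*(a) Under every $gP_0$, we have $\hat\theta_N=\tilde\theta_N$ with probability tending to one.*

*(b) Let $\mathbf Z$ consist of the first $N$ terms of an i.i.d. sequence from any diffuse $P$, and let $\varepsilon<k/(k+1)$. There is a nonrandom bounded set which almost surely, for all large $N$, contains all values of $\hat\theta_N$ on $\mathscr Z_{\lfloor\varepsilon N\rfloor}(\mathbf Z)$.*

*Proof.* Set $\gamma_0=1/(2k+2)$ and choose $R_0$ with $P_0^d(A(\iota,R_0))\ge1-\gamma_0^d/4$. Construct $T$ as above with $K\supset U(\iota,R_0)K'$. Let $P_{\mathbf W}$ denote the empirical distribution of $\mathbf W$. Define $\hat\theta_N(\mathbf W):=\tilde\theta_N(\mathbf W)$ if this is contained in $T(P_{\mathbf W})$, and $\hat\theta_N(\mathbf W):=T(P_{\mathbf W})$ otherwise.

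Since $\mathscr C$ is a VC class, $\rho_{\mathscr C}(P,P_{\mathbf Z})\to0$ almost surely. Moreover $\rho_{\mathscr C}(P_{\mathbf Z},P_{\mathbf W})\le\varepsilon$ for $\mathbf W\in\mathscr Z_{\lfloor\varepsilon N\rfloor}(\mathbf Z)$. So (b) follows from Theorem 5(b).

For (a), it suffices by equivariance to show $K'\subset T(Q)$ whenever $\rho_{\mathscr C}(P_0,Q)\le\gamma_0$. Let $(g,R)\in\mathscr B(Q)$. If $U(g,R)$ and $U(\iota,R_0)$ were disjoint, Lemma 3 and (7) would give a set $C$ with $\frac1{k+1}<Q(C)\le2\gamma_0=\frac1{k+1}$. So the two balls share an element $f$. Since $f^{-1}\in U(\iota,R_0)$, we obtain $K'\subset fK\subset U(g,2R+1)K$. □

These constructions establish what is attainable. No claim is made about their computational cost.

## 6 Example: Subspaces and Independent Components

In both examples of this section, breakdown is defined by compact sets.

### 6.1 Orthogonal regression and separating hyperplanes

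Let $\Theta$ be the space of $q$-dimensional affine subspaces of $\mathbb R^p$, where $q<p$. The compact set $\Theta_c$ consists of the subspaces within distance $c$ of the origin. Thus breakdown means that the fitted subspace can be moved arbitrarily far from the good data. Its direction, which ranges over a compact set, plays no role. Let $\mathscr G$ be the group of Euclidean motions or the affine group.

Some subspace in $\Theta$ passes through the points $g_1\mathbf 0,\ldots,g_{q+1}\mathbf 0$, so that $\kappa\ge q+1$. On the other hand, for large $t$, any $q+2$ points within distance $c$ of $\mathbf 0,t\mathbf e_1,\ldots,t\mathbf e_{q+1}$, respectively, are affinely independent. Hence

$$
\kappa=q+1 .
$$

For hyperplanes this gives $\kappa=p=\dim\Theta$. So Theorem 2 is sharp in every dimension, and all values $k/(k+1)$ occur.

For Euclidean motions, the stabilizer of a point is compact, so that $\mathscr N(\mathbf Z)=0$. Theorems 1 and 3 then coincide:

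$$
\varepsilon^*_{\max}(\mathbf Z)=\frac1N\Big\lceil\frac{q+1}{q+2}N\Big\rceil\quad\text{for every sample},
$$

and one estimator attains this value at all samples.

Logistic regression with linear predictor $\beta_0+\mathbf x^\top\beta$ and the affine group on $\mathbf x\in\mathbb R^p$ shows the different cases within one model.

- If only explosion counts, the parameter $\mathbf 0$ is invariant and the highest breakdown point is $1$, as Davies and Gather (2005) noted.
- If $\beta\to\mathbf 0$ also counts, as in Croux et al. (2002), dilations move every compact set off itself. The value is $1/2$.
- If the parameter is the separating hyperplane, the value is $p/(p+1)$.

### 6.2 Independent component analysis

Let $\mathscr G$ be the group of all regular matrices acting on $\mathscr Z=\mathbb R^p$, where $p\ge2$. The parameter is a regular unmixing matrix $\Gamma$, whose rows $\mathbf a_1^\top,\ldots,\mathbf a_p^\top$ are determined up to scale and order. The transformation $g$ maps $\Gamma$ to $\Gamma g^{-1}$. The sets $\Theta_c=\{\Gamma;\ \prod_i\|\mathbf a_i\|\le c\,|\det\Gamma|\}$ are compact, and $\Theta_1$ consists of the matrices with orthogonal rows.

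If $g=\mathbf U\mathbf D\mathbf V^\top$ is a singular value decomposition, then both $\mathbf V^\top$ and $\mathbf V^\top g^{-1}=\mathbf D^{-1}\mathbf U^\top$ have orthogonal rows. So $\Theta_1$ meets all its translates, and $\kappa\ge2$.

For the converse, take orthonormal vectors $\mathbf u,\mathbf v$ and the group $\mathscr H$ of shears $g_t=\mathbf I+t\mathbf v\mathbf u^\top$. By compactness there is $\eta>0$ with two properties. Every element of $\Theta_c$ has a row with $|\mathbf v^\top\mathbf a|\ge\eta\|\mathbf a\|$, and the lines spanned by any two of its rows form an angle of at least $\eta$.

If $\Gamma\in g_t\Theta_c$, then $\Gamma g_t\in\Theta_c$. Hence $\Gamma$ has a row $\mathbf a$ which, after scaling to $\mathbf v^\top\mathbf a=1$, satisfies $\|\mathbf a+t\mathbf u\|\le1/\eta$. For large $t$, an element of $g_t\Theta_c\cap g_{2t}\Theta_c$ therefore has two different rows which are both nearly parallel to $\mathbf u$. It cannot lie in $\Theta_c$. Thus

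$$
\kappa=\kappa(\mathscr H)=2,
$$

and the highest population breakdown point is $2/3$.

Here $\mathscr N(\mathbf Z)$ is the largest number of observations in a hyperplane through the origin. Since $\mathscr H$ fixes the hyperplane orthogonal to $\mathbf u$, Theorems 1 and 3 give

$$
\frac1N\Big\lceil\frac23N-\mathscr N(\mathbf Z)\Big\rceil\le\varepsilon^*_{\max}(\mathbf Z)\le\frac1N\Big\lceil\frac23\big(N-\mathscr N(\mathbf Z)\big)\Big\rceil .
$$

## 7 Example: Multivariate Regression with Several Solutions

Let $\mathbf z=(\mathbf x,\mathbf y)\in\mathbb R^r\times\mathbb R^p$ and $N\ge r$. The group consists of the maps $g_{\mathbf B}(\mathbf x,\mathbf y)=(\mathbf x,\mathbf y+\mathbf B^\top\mathbf x)$ with $\mathbf B\in\mathbb R^{r\times p}$. As in clusterwise regression, the estimator may report $k$ coefficient matrices. It breaks down if all of them can be driven away together. Thus $\Theta=(\mathbb R^{r\times p})^k$, the map $g_{\mathbf B}$ adds $\mathbf B$ to each entry, and $\Theta_c=\{\min_i\|\mathbf B_i\|\le c\}$.

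Obviously $\kappa=k$, and the same holds for the subgroup given by any nonzero linear space of matrices $\mathbf B$. For almost every design $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_N)^\top$ we have $\mathscr N(\mathbf Z)=r-1$. We show that Theorems 1 and 3 each give the right answer to one version of this problem, even if $r$ is proportional to $N$.

### 7.1 Planned designs

Generic linear codes attain the generalized Singleton bound, see Brakensiek et al. (2023), Theorem 1.12 with Definitions 1.7 and 1.8. In our notation, almost every $\mathbf X$ satisfies

$$
\sum_{a=0}^L|\{n;\ \mathbf x_n^\top\beta_a=y_n\}|<N+Lr \tag{8}
$$

for all $1\le L\le k$, all distinct $\beta_0,\ldots,\beta_L\in\mathbb R^r$ and all $y_1,\ldots,y_N\in\mathbb R$.

**Theorem 7.** *For almost every $\mathbf X$ there is an equivariant estimator, constructed from $\mathbf X$ alone, such that all samples $\mathbf Z$ with design $\mathbf X$ satisfy*

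$$
\frac k{k+1}\cdot\frac{N-r}N<\varepsilon^*(\hat\theta,\mathbf Z)\le\varepsilon^*_{\max}(\mathbf Z)\le\frac1N\Big\lceil\frac k{k+1}(N-r+1)\Big\rceil .
$$

*Proof.* The upper bound is Theorem 1 for the stabilizer of $r-1$ observations.

Set $M=\lfloor k(N-r)/(k+1)\rfloor$. For a sample with observations $(\bar{\mathbf x}_n,\bar{\mathbf y}_n)$, call $(\mathbf B,R)$ with $R>0$ a fit if $\bar{\mathbf x}_n=\mathbf x_n$ and $\|\bar{\mathbf y}_n-\mathbf B^\top\mathbf x_n\|\le R$ on a set $H$ of at least $N-M$ indices. We claim that there is $c=c(\mathbf X)$ such that, among any $k+1$ fits of a sample, two satisfy $\|\mathbf B_i-\mathbf B_l\|\le c(R_i+R_l)$.

Given the claim, apply Lemma 1 to the pairs $(g_{\mathbf B},cR)$, with the Euclidean distance in place of $\delta$. The resulting estimator is bounded on $\mathscr Z_M(\mathbf Z)$, because $(\mathbf 0,1+\max_n\|\mathbf y_n\|)$ is a fit of every sample in this set.

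If the claim fails, there are sequences of samples and fits with fixed sets $H_0,\ldots,H_k$ and $\|\mathbf B_i-\mathbf B_l\|/(R_i+R_l)\to\infty$ for all $i\ne l$. For $J\subset\{0,\ldots,k\}$ put

$$
\psi(J)=\sum_{i\in J}|H_i|-\Big|\bigcup_{i\in J}H_i\Big| .
$$

This is zero for $|J|=1$. We show by induction that $\psi(J)<(|J|-1)r$ for $|J|\ge2$.

Translate and rescale the matrices $\mathbf B_i$, $i\in J$, so that one of them is zero and their diameter is one. Along a subsequence they converge to matrices $\tilde{\mathbf B}_i$. These satisfy $\tilde{\mathbf B}_i^\top\mathbf x_n=\tilde{\mathbf B}_l^\top\mathbf x_n$ for $n\in H_i\cap H_l$. Equality of the limits divides $J$ into classes $J_0,\ldots,J_L$ with $L\ge1$. Multiplying the limits by a suitable vector of $\mathbb R^p$ gives distinct $\beta_0,\ldots,\beta_L$.

Let $E_a=\bigcup_{i\in J_a}H_i$. Set $y_n=\mathbf x_n^\top\beta_a$ for $n\in E_a$, which is consistent, and $y_n=\mathbf x_n^\top\beta_0$ for the remaining $n$. Then (8) gives $\sum_a|E_a|-|\bigcup_aE_a|<Lr$. Hence

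$$
\psi(J)<\sum_a\psi(J_a)+Lr\le(|J|-1)r .
$$

However, $\psi(\{0,\ldots,k\})\ge(k+1)(N-M)-N\ge kr$. This contradiction proves the claim. □

### 7.2 Unknown designs

If the design is not known in advance, the estimator cannot recognize altered regressors. Let $\varepsilon_k^*(N,r)$ be the largest breakdown point which one equivariant estimator can guarantee at Lebesgue almost all samples.

**Lemma 4.** *Let $1\le b\le\min\{k,r\}$. Let $H_0,\ldots,H_k\subset\{1,\ldots,N\}$ have at least $h$ elements each. Assume that every index lies in at most $b+1$ of them and that $|H_i\cap H_l|\le r-b$ for $i\ne l$. Then $\varepsilon^*_k(N,r)\le1-h/N$.*

*Proof.* We construct a design which is special as a whole but generic on each $H_i$. The construction is related to the orthogonal representations of Lovász et al. (1989).

Consider $\omega=(\beta_0,\ldots,\beta_k,\xi_1,\ldots,\xi_N)$ with entries in $\mathbb R^r$, where any $b+1$ of the $\beta_i$ are affinely independent. Let $\Pi_n$ be the orthogonal projection onto

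$$
V_n=\{\mathbf x;\ \mathbf x^\top\beta_i=\mathbf x^\top\beta_l\text{ whenever }n\in H_i\cap H_l\},
$$

and set $\mathbf x_n=\Pi_n\xi_n$. The dimension of $V_n$ does not depend on $\omega$ and is at least $r-b$. So $\mathbf x_n$ is a smooth function of $\omega$. Moreover, on an open set $\Omega$ of full measure, the vectors $\mathbf x_n$ with $n\in H_i\cap H_l$ are linearly independent for all $i\ne l$.

For each $i$, the map $\omega\mapsto(\mathbf x_n)_{n\in H_i}$ is a submersion on $\Omega$. To see this, let $(\mathbf x_n')_{n\in H_i}$ be close to its value at $\omega$. Keep $\beta_i$, and replace each $\beta_l-\beta_i$ by its projection onto the orthogonal complement of $\{\mathbf x'_n;\ n\in H_i\cap H_l\}$. With the new projections $\Pi_n'$, replace $\xi_n$ by $\mathbf x_n'+(\mathbf I-\Pi'_n)\xi_n$ for $n\in H_i$. This defines a smooth local right inverse through $\omega$. In particular, null sets have null preimages.

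Now assume that $\varepsilon^*(\hat\theta,\mathbf Z)>1-h/N$ for almost all $\mathbf Z$. By Fubini's theorem, almost every subsample indexed by $H_i$ can be completed to such a sample. Hence we can choose $\omega\in\Omega$ and $\mathbf e_1,\ldots,\mathbf e_N\in\mathbb R^p$ such that, for each $i$, the subsample $(\mathbf x_n,\mathbf e_n)_{n\in H_i}$ has such a completion. Then there is $c$ such that $\hat\theta$ lies in $\Theta_c$ at all completions of these $k+1$ subsamples.

Set $\mathbf B_i=t\beta_i\mathbf v^\top$ with a unit vector $\mathbf v\in\mathbb R^p$. Define $\mathbf w_n=(\mathbf x_n,\mathbf e_n+\mathbf B_i^\top\mathbf x_n)$ for $n\in H_i$, which is consistent because $\mathbf x_n\in V_n$. Choose the other $\mathbf w_n$ arbitrarily. Equivariance gives $\hat\theta(\mathbf W)\subset\bigcap_ig_{\mathbf B_i}\Theta_c$. This set is empty for large $t$, a contradiction. □

**Theorem 8.** *If $N\ge\binom{k+1}2(r-1)$, then*

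$$
\varepsilon_k^*(N,r)=\frac1N\Big\lceil\frac k{k+1}N-\frac k2(r-1)\Big\rceil .
$$

*If $k$ is fixed, $N\to\infty$ and $r/N\to\alpha\in(0,1)$, then*

$$
\varepsilon^*_k(N,r)\longrightarrow1-\min_{1\le j\le k}\Big\{\frac{j+1}{2(k+1)}+\frac{k\alpha}{2j}\Big\}.
$$

*Proof.* Both lower bounds follow from Theorem 3.

For the first upper bound, set $h=\lfloor\frac N{k+1}+\frac k2(r-1)\rfloor$, so that $h\ge k(r-1)$. Give each pair $H_i,H_l$ its own $r-1$ common indices, and give each $H_i$ another $h-k(r-1)$ indices of its own. This uses $(k+1)h-\binom{k+1}2(r-1)\le N$ indices. Lemma 4 applies with $b=1$.

For the second, let $0<\alpha'<\alpha$. Choose $j\in\{1,\ldots,k\}$ and a random variable $c$ with values in $\{j,j+1\}$ such that $E\binom c2=\binom{k+1}2\alpha'$. Independently for each $n$, draw a copy of $c$ and put $n$ into that many of the sets $H_0,\ldots,H_k$, chosen uniformly. Equality holds in (5) for both values of $c$. So the law of large numbers gives

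$$
\frac{|H_i\cap H_l|}N\to\alpha',\qquad\frac{|H_i|}N\to\frac{Ec}{k+1}=\frac{j+1}{2(k+1)}+\frac{k\alpha'}{2j}.
$$

For large $N$, Lemma 4 applies with $b=k$. Finally let $\alpha'\uparrow\alpha$. □

Hence Theorem 3 cannot be improved in general. For $k=1$, Theorems 7 and 8 both give the classical limit $(1-\alpha)/2$, so knowledge of the design is of no help. For $k=2$ and $\alpha\le1/3$, the limit is $\frac23(1-\alpha)$ for a planned design but only $\frac23-\alpha$ for an unknown design. As $k\to\infty$, the two limits tend to $1-\alpha$ and $1-\sqrt\alpha$.
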